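# Comprehensive Cohort Causal Effects Under a Single Hidden Factor: Excluded Values and Point Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In a comprehensive cohort study, patients either enter a randomized controlled trial (RCT) or choose their treatment in a parallel observational study (OBS). This paper asks what such a study reveals when one hidden factor, of unlimited strength, drives consent, treatment choice and both potential outcomes. If the factor enters the outcome means linearly, the sharp identified set for the two mean potential outcomes is, outside a degenerate case, a hyperbola. Consequently, either the comprehensive cohort causal effect (CCCE) or the effect of receiving one's preferred treatment is excluded from an explicit interval. Without covariates, this interval lies between the answers given by generalizing the RCT and by trusting the OBS, and it can fill the whole space between them. We give doubly robust estimators and uniformly valid 95% confidence sets with critical value 1.67 in place of 1.96. We then add independent errors and logistic selection, without parametric models for the factor or the errors. If the RCT and OBS disagree under both treatments, the CCCE is identified up to two values unless the factor is Gaussian or belongs to an explicit exceptional class. We also give conditions for $\sqrt n$-consistent estimation.

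## 1 Introduction

A randomized controlled trial (RCT) removes confounding only among patients who agree to be randomized. The comprehensive cohort study (CCS; Olschewski and Scheurlen, 1985) also follows those who decline, who choose one of the trial's treatments in a parallel observational study (OBS). The average effect over both components is the *comprehensive cohort causal effect* (CCCE). It is identified if RCT and OBS participants are exchangeable given covariates, or if the OBS has no unmeasured confounding (Lu et al., 2019). When the components disagree, at least one assumption is false, and the data do not say which (Parikh et al., 2025).

Xu, Nabi, Underwood and Scharfstein (2026) describe confounding in the OBS by an exponential tilt parameter $\gamma_t$ for each treatment $t$. They link $\gamma_t$ to the non-exchangeability parameter of Dahabreh et al. (2022) for the same treatment. Nothing links the two treatments, so their analysis of the TOIB knee pain study covers a square of pairs $(\gamma_1,\gamma_0)$. Yet their causal graph attributes every bias to one hidden node $U$. **If $U$ is one-dimensional, which points of that square remain possible?**

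Two lines of research bear on this question. The first lets both assumptions fail and asks the analyst to bound the violations (Yu et al., 2024; Lanners et al., 2025). We restrict the dimension of the hidden factor and leave its strength free.

The second models a scalar hidden variable. Rosenbaum and Rubin (1983) and Imbens (2003) treat its coefficients as sensitivity parameters. Closest to our model are the instrumental variable control function models of Brinch et al. (2017) and Kline and Walters (2019). These extrapolate using a specified latent distribution and threshold selection, and Kline and Walters observe that the average effect depends on the specification. Identification through non-Gaussianity goes back to Reiersøl (1950) and has been developed for several environments by Kivva et al. (2025). Those arguments observe two noisy linear functions of the hidden variable on the same unit. A CCS records only one outcome and a discrete choice.

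We show that a single factor reduces the square to a curve and opens a gap in an identified set. Under further structure, the curve reduces to at most two points. To our knowledge, neither result has been given before. The second rests on a characterization of the Gaussian distribution by a functional equation that mixes translation and dilation.

Section 2 derives the identified set, and Section 3 develops inference. Section 4 shows that the gap survives departures from the model and then treats point identification. Section 5 gives a numerical illustration, and Section 6 concludes. Proofs of the theorems are in the Appendix.

## 2 Notation, Estimands, and Identification Assumptions

### 2.1 Notation and estimands

We observe $n$ i.i.d. copies of $(X,R,T,M,MY)$. Here $X$ contains baseline covariates, $R=1$ indicates the RCT, $T$ is a binary treatment, and $M=1$ indicates that the outcome $Y$ is recorded. The potential outcomes $Y(0),Y(1)$ are real and integrable.

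Patients fall into three groups: set $G=T$ if $R=0$ and $G=*$ if $R=1$. Define
$$p_g(x)=P(G=g\mid X=x),\qquad \mu_{t,r}(x)=\mathbb E[Y\mid X=x,T=t,R=r,M=1],$$
and let $d_t=\mu_{t,0}-\mu_{t,1}$ be the discrepancy between the OBS and the RCT under treatment $t$.

The estimands are $\psi_t=\mathbb E[Y(t)]$, the CCCE $\Delta=\psi_1-\psi_0$, and
$$W=\mathbb E\big[(1-R)\{Y(T)-Y(1-T)\}\big].$$
The last compares giving each OBS patient the chosen treatment with giving the other one. It is a version of the preference effect of Rücker (1989).

Our results involve the observed data functionals
$$A_t=\mathbb E[p_t(X)d_t(X)],\qquad B_t=\mathbb E[p_{1-t}(X)d_t(X)],\qquad \chi_t=\mathbb E[\mu_{t,1}(X)]+A_t,$$
$$\chi=\chi_1-\chi_0,\qquad \omega=\sum_{t=0}^1\mathbb E\big[p_t(X)\{\mu_{t,0}(X)-\mu_{1-t,1}(X)\}\big].$$

### 2.2 Identification assumptions

Let $U$ be an unobserved, integrable, real random variable.

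- **(A1) Consistency:** $Y=Y(T)$ in both components.
- **(A2) Positivity:** $e_{t,r}(X):=P(T=t,R=r,M=1\mid X)\ge\epsilon>0$ for all $t,r$.
- **(A3) Randomization:** $T\perp\{X,U,Y(0),Y(1)\}\mid R=1$.
- **(A4) Missingness at random:** $M\perp Y\mid X,R,T$.
- **(A5) Single factor:** For unknown functions $a_t$ and unknown constants $b_t\ne0$,
$$\mathbb E[Y(t)\mid X,U,G]=a_t(X)+b_tU,\qquad t=0,1.$$

Assumption (A5) leaves the law of $(X,U,G)$ unrestricted. The factor may be a score built from many hidden variables, provided the same score is prognostic under both treatments. We write $\lambda=b_1/b_0$ for the *loading ratio*, so $\lambda=1$ means that $U$ does not modify the treatment effect. Note that (A2) requires positivity of consent, which the main model of Xu et al. does not.

Let $c_t(x)=\mathbb E[Y(t)\mid X=x,G=1-t]-\mu_{t,1}(x)$ and $C_t=\mathbb E[p_{1-t}(X)c_t(X)]$. Under (A1–A4), splitting each expectation by group gives
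$$\psi_t=\chi_t+C_t,\qquad \Delta=\chi+C_1-C_0,\qquad W=\omega-C_1-C_0. \tag{1}$$
Only $C_0$ and $C_1$ are unknown. Exchangeability gives $C_t=-A_t$, and no unmeasured confounding gives $C_t=B_t$. We call the resulting values the two *standard answers*.

### 2.3 The identified set

A parameter value is *compatible* if it is attained by a full-data law that satisfies the stated assumptions and reproduces the observed law. The identified set consists of all compatible values.

**Theorem 1.** *Under (A1–A5),*
$$\Delta=\chi+\lambda A_0-A_1/\lambda,\qquad W=\omega-\lambda A_0-A_1/\lambda, \tag{2}$$
$$(\psi_1-\chi_1)(\psi_0-\chi_0)=A_0A_1, \tag{3}$$
*and every $\lambda\neq0$ is compatible. Consequently:*

*(a) If $A_0A_1<0$, the identified set for $\Delta$ is $\{\Delta:|\Delta-\chi|\ge2\sqrt{|A_0A_1|}\}$, and that for $W$ is $\mathbb R$.*

*(b) If $A_0A_1>0$, the identified set for $W$ is $\{W:|W-\omega|\ge2\sqrt{A_0A_1}\}$, and that for $\Delta$ is $\mathbb R$.*

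The proof is in Appendix A.1. We call the excluded open interval the *gap*.

**Remark 1:** Suppose $A_0A_1\ne0$ and $\pi_t=P(T=t\mid R=0,X)$ does not depend on $X$. The standard answers correspond to $\lambda=-A_1/A_0$ and $\lambda=\pi_0A_1/(\pi_1A_0)$. These have opposite signs, so the gap separates the two answers. If also $\pi_0=\pi_1$ and $A_1=-A_0$, the two answers for the CCCE are the endpoints of the gap. Each is then possible, and every compromise between them is impossible.

**Remark 2:** In the model of Xu et al., $\psi_t$ is strictly monotone in $\gamma_t$. If $A_0A_1\ne0$, (3) therefore leaves at most one $\gamma_0$ for each $\gamma_1$. This restriction needs all three groups. In an OBS alone, taking $U=T$ lets (A5) fit any pair of nonzero biases.

**Remark 3:** If outcomes are known to lie in a closed interval, the proof shows that $\lambda$ is compatible exactly when $\mu_{1,1}+\lambda d_0$ and $\mu_{0,1}+d_1/\lambda$ lie in that interval almost surely. Range restrictions can only enlarge the excluded set.

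## 3 Estimation and Inference

### 3.1 Influence function and remainder term

Let $\xi$ denote $\Delta$ or $W$. By (2), its value at $\lambda$ is
$$\xi(\lambda)=v(\lambda)^\top V,\qquad v(\lambda)=(1,\lambda,1/\lambda)^\top,$$
where $V=(\chi,A_0,-A_1)^\top$ for $\Delta$ and $V=(\omega,-A_0,-A_1)^\top$ for $W$. Three numbers thus determine the whole curve. They are linear combinations of $m_{g,t,r}=\mathbb E[p_g(X)\mu_{t,r}(X)]$:
$$A_t=m_{t,t,0}-m_{t,t,1},\qquad \chi_t=A_t+\sum_g m_{g,t,1},\qquad \omega=\sum_t(m_{t,t,0}-m_{t,1-t,1}).$$

With $w_{g,t,r}=p_g/e_{t,r}$, the usual uncentered influence function for $m_{g,t,r}$ is
$$\upsilon_{g,t,r}=\mathbb I(G=g)\mu_{t,r}(X)+\mathbb I(T=t,R=r,M=1)\,w_{g,t,r}(X)\{Y-\mu_{t,r}(X)\}.$$
If $\upsilon^\circ_{g,t,r}$ uses other functions $(\mu^\circ,w^\circ)$, conditioning on $X$ gives the remainder
$$\mathbb E[\upsilon^\circ_{g,t,r}]-m_{g,t,r}=-\mathbb E\big[e_{t,r}\,(w^\circ-w_{g,t,r})(\mu^\circ-\mu_{t,r})\big]. \tag{4}$$
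It vanishes if either function is correct, and no model for the outcome distribution is needed. Let $\upsilon\in\mathbb R^3$ be the combination of the $\upsilon_{g,t,r}$ that corresponds to $V$, and let $\Sigma=\operatorname{Var}(\upsilon)$.

### 3.2 Confidence sets and asymptotic properties

We use cross-fitting with a fixed number of equal folds (Chernozhukov et al., 2018). For each observation, evaluate $\upsilon$ using estimates $\hat\mu,\hat w$ from the other folds. Let $\hat V$ and $\hat\Sigma$ be the sample mean and covariance of these values. Put $\hat\xi(\lambda)=v(\lambda)^\top\hat V$ and $\hat\sigma^2(\lambda)=v(\lambda)^\top\hat\Sigma v(\lambda)$.

For $0<\alpha<1/2$, let $\alpha_*>0$ solve $\alpha_*+\alpha_*^2=\alpha$, and set $z_*=\Phi^{-1}(1-\alpha_*)$. Define
$$\mathcal C_n=\bigcup_{\lambda\ne0}\Big[\hat\xi(\lambda)-z_*\hat\sigma(\lambda)/\sqrt n,\ \ \hat\xi(\lambda)+z_*\hat\sigma(\lambda)/\sqrt n\Big].$$

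**Theorem 2.** *Let $\mathcal P$ be a class of laws satisfying (A1–A5) with a common $\epsilon$. Assume that, uniformly over $\mathcal P$,*

1. *$\mathbb E[Y^4\mid X,R,T]$, $|\hat\mu|$ and $|\hat w|$ are bounded by a constant;*
2. *the errors $\|\hat\mu_{t,r}-\mu_{t,r}\|_{L_2}$ and $\|\hat w_{g,t,r}-w_{g,t,r}\|_{L_2}$ are $o_P(1)$, and their product is $o_P(n^{-1/2})$;*
3. *the eigenvalues of $\Sigma$ are bounded away from zero.*

*Then $\liminf_n\inf_{P\in\mathcal P}P(\xi\in\mathcal C_n)\ge1-\alpha$. At a fixed law for which $\xi$ is an endpoint of its gap, the coverage tends to $1-\alpha_*$.*

The proof is in Appendix B.

**Remark 4:** The usual intersection–union argument (Berger, 1982) gives the critical value 1.96 at $\alpha=0.05$, whereas $z_*\approx1.67$. The endpoint calculation shows that no value below the one-sided quantile 1.645 is valid. Coverage holds uniformly through $A_0A_1=0$, where the gap disappears, and the union may be restricted to $\lambda>0$ if that sign is known. One-sided critical values arise in a related way in tests of sign congruence (Miller et al., 2024).

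## 4 Alternative Identification Assumptions

### 4.1 Departures from the linear single factor model

We consider two replacements for (A5). The first drops linearity and the second allows further factors.

- **(A5′) Monotone factor:** $\mathbb E[Y(t)\mid X,U,G]=f_t(X,U)$, with each $f_t$ monotone in $U$. Given $X$, the laws of $U$ in the three groups are stochastically ordered. The directions of monotonicity and the order of the groups are unknown but do not vary with $X$.
- **(A5″) Dominant factor:** The $2\times2$ matrix $D_{tg}=\mathbb E[\mathbb I(G=g)\{Y(t)-\mu_{t,1}(X)\}]$, $t,g\in\{0,1\}$, has singular values $\sigma_2\le\rho\sigma_1$ for a specified $\rho\in[0,1)$.

The diagonal entries of $D$ are the $A_t$, and its off-diagonal entries are the $C_t$. Each linear factor contributes a rank-one term to $D$, and (A5) implies (A5″) with $\rho=0$.

**Theorem 3.** *Assume (A1–A4).*

*(a) Under (A5′), if $d_1(X)>0>d_0(X)$ almost surely, the identified set for $\Delta$ is the complement of*
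$$\big(\chi,\ \chi+\min\{|B_0|,|B_1|\}\big).$$

*(b) Under (A5″), the identified set for $\Delta$ is given by*
$$(\Delta-\chi)^2\ge\Big(\frac{1-\rho}{1+\rho}\Big)^2(A_1-A_0)^2-(A_1+A_0)^2 .$$
*It has a gap exactly when $A_0A_1<0$ and $\rho<\min_t|A_t|/\max_t|A_t|$.*

The proof is in Appendix A.2. The gap in (a) always lies between the standard answers, which are $\chi-|A_0|-|A_1|$ and $\chi+|B_0|+|B_1|$.

### 4.2 Point identification

Xu et al. place an exponential tilt on the potential outcome. We now place it on the hidden factor, adding two assumptions to (A5).

- **(A6) Independent errors:** $Y(t)=a_t(X)+b_tU+\varepsilon_t$, with $\varepsilon_t\perp(U,G)\mid X$ for each $t$.
- **(A7) Logistic selection:** For unknown functions $\nu_t,\theta_t$,
$$\log\frac{P(G=t\mid X,U)}{P(G=*\mid X,U)}=\nu_t(X)+\theta_t(X)U,\qquad t=0,1.$$
The law $Q_x$ of $U$ given $X=x$ and $R=1$ has an everywhere finite moment generating function.

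The laws of $U$ and $\varepsilon_t$ are otherwise unknown and may vary with $X$. For binary $U$, (A7) only requires positive selection probabilities.

Call a distribution *exceptional* if its moment generating function, extended to $\mathbb C$, vanishes on a whole progression $\{z_0+kh:k\in\mathbb Z\}$ with real step $h\ne0$. Distributions bounded on at least one side are not exceptional, nor are infinitely divisible ones (Lemma 7).

**Theorem 4.** *Assume (A1–A7).*

*(a) Suppose that, on a set of $x$ with positive probability, $d_0(x)d_1(x)\ne0$ and $Q_x$ is neither Gaussian nor exceptional. Then every compatible loading ratio equals $\lambda$ or $-\lambda$. Hence $(\Delta,W)$ has at most two compatible values, and it is identified if the sign of $\lambda$ is known.*

*(b) If $Q_x$ is Gaussian for almost every $x$, every nonzero loading ratio is compatible, and the identified sets are those of Theorem 1.*

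*(c) Part (a) is false if exceptional distributions are allowed.*

The proof is in Appendix C.2. In (a), only the true factor is restricted. Competing explanations may use Gaussian or exceptional factors.

To see where the information comes from, fix $x$ and scale $U$ so that $b_0=1$. Let $L$ be the moment generating function of $Q_x$, and let $K=\log L$. Dividing the OBS characteristic function by the RCT characteristic function cancels the error, a device also used by Bonhomme and Sauder (2011). This identifies
$$H_t(z)=K(b_tz+\theta_t)-K(b_tz)-K(\theta_t). \tag{5}$$
Tilting by $\theta_0$ and tilting by $\theta_1$ commute, so for all real $z$,
$$H_0(z+\theta_1)-H_0(z)=H_1\Big(\frac{z+\theta_0}{\lambda}\Big)-H_1\Big(\frac z\lambda\Big). \tag{6}$$
The unknown distributions have disappeared, leaving three scalars.

**Remark 5:** The sign cannot be identified in general. If every $Q_x$ is symmetric about zero, negating $b_1$ and $\theta_1$ preserves the observed law. The sign is positive if $U$ moves both potential outcomes in the same direction.

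### 4.3 Estimation of the loading ratio

Fix $x$ with $P(X=x)>0$. Let $\hat L_{t,r}(z)$ be the average of $e^{zY}$ among observations with $X=x$, $T=t$, $R=r$ and $M=1$. Put $\hat H_t=\log(\hat L_{t,0}/\hat L_{t,1})$.

For $\beta=(\lambda,\theta_0,\theta_1)$, let $\hat\Gamma(z;\beta)$ be the left side of (6) minus the right side, with $\hat H_t$ replacing $H_t$. Let $\hat\beta$ minimize $\int_{-1}^1\hat\Gamma(z;\beta)^2\,dz$ over a compact subset of $(0,\infty)\times(\mathbb R\setminus\{0\})^2$ whose interior contains the true value.

**Theorem 5.** *Assume (A1–A7), $\lambda>0$, and that*

1. *$Q_x$ is a nondegenerate bounded distribution, possibly convolved with a Gaussian;*
2. *$\theta_0(x)$ and $\theta_1(x)$ are nonzero and distinct;*
3. *$Y$ has an everywhere finite moment generating function given $X=x$.*

*Then $\hat\lambda$ is asymptotically linear, and hence $\sqrt n$-consistent and asymptotically normal. Under the conditions of Theorem 2, the same holds for $\hat\xi(\hat\lambda)$ as an estimator of $\Delta$ or $W$.*

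The proof is in Appendix C.3.

## 5 A Numerical Illustration

The TOIB data are not public, so we combine the group sizes reported by Xu et al. with hypothetical means and no covariates. There were 273 RCT participants, 215 patients who chose topical treatment ($t=1$), and 75 who chose oral treatment ($t=0$).

Suppose mean pain is 40 in both RCT arms, 46 among topical choosers and 34 among oral choosers. Then $A_1=2.29$, $A_0=-0.80$ and $\chi=3.09$. The CCCE is 0 under exchangeability and 6.18 under no unmeasured confounding.

| Assumption | Excluded values of the CCCE |
|---|---|
| Single factor (A5) | $(0.38,\ 5.80)$ |
| Dominant factor (A5″), $\rho=0.2$ | $(1.67,\ 4.51)$ |
| Monotone factor (A5′) | $(3.09,\ 3.89)$ |

A single linear factor excludes 88% of the interval between the standard answers. If both OBS means are instead 46, the gap moves to the preference effect, and $W\notin(0.38,5.80)$. The estimates of Xu et al. imply $A_t+B_t>0$ for both treatments. This suggests the second pattern for TOIB, although it does not determine the signs of the $A_t$.

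## 6 Discussion

When an RCT and an OBS disagree, it is tempting to assume that each is somewhat biased and that the truth lies between them. When $A_0A_1<0$, a CCCE inside the gap cannot be explained by one linear factor with constant loadings, however strong. The curve (3) can be added to a sensitivity contour plot to show which scenarios such a factor can produce.

The identity (3) also applies to a binary instrument under monotonicity, with compliers, always-takers and never-takers as the three groups. Every extrapolation in the control function class of Kline and Walters (2019) therefore satisfies the same equation, whatever latent distribution is chosen.

These results have limits. Assumption (A5) is untestable when the outcome range is unrestricted. Point identification rests on the much stronger (A6) and (A7), and we expect it to be weak when the factor is nearly Gaussian. Theorem 5 is pointwise and uses a covariate stratum of positive probability. Finite-sample performance has not been studied here.

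## References

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24, 295–300.

Bonhomme, S. and Sauder, U. (2011). Recovering distributions in difference-in-differences models: a comparison of selective and comprehensive schooling. *Review of Economics and Statistics* 93, 479–494.

Brinch, C. N., Mogstad, M. and Wiswall, M. (2017). Beyond LATE with a discrete instrument. *Journal of Political Economy* 125, 985–1039.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Dahabreh, I. J. et al. (2022). Global sensitivity analysis for studies extending inferences from a randomized trial to a target population. arXiv:2207.09982.

Imbens, G. W. (2003). Sensitivity to exogeneity assumptions in program evaluation. *American Economic Review* 93(2), 126–132.

Kivva, Y., Akbari, S., Salehkaleybar, S. and Kiyavash, N. (2025). Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756.

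Kline, P. and Walters, C. R. (2019). On Heckits, LATE, and numerical equivalence. *Econometrica* 87, 677–696.

Lanners, Q., Rudin, C., Volfovsky, A. and Parikh, H. (2025). Data fusion for partial identification of causal effects. arXiv:2505.24296.

Lu, Y. et al. (2019). Causal inference for comprehensive cohort studies. arXiv:1910.03531.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift* 44, 612–618.

Miller, D. L., Molinari, F. and Stoye, J. (2024). Testing sign congruence between two parameters. Preprint.

Olschewski, M. and Scheurlen, H. (1985). Comprehensive cohort study: an alternative to randomized consent design in a breast preservation trial. *Methods of Information in Medicine* 24, 131–134.

Parikh, H. et al. (2025). A double machine learning approach for combining experimental and observational studies. *Observational Studies*.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

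Rosenbaum, P. R. and Rubin, D. B. (1983). Assessing sensitivity to an unobserved binary covariate in an observational study with binary outcome. *Journal of the Royal Statistical Society B* 45, 212–218.

Rücker, G. (1989). A two-stage trial design for testing treatment, self-selection and treatment preference effects. *Statistics in Medicine* 8, 477–485.

Xu, S., Nabi, R., Underwood, M. and Scharfstein, D. (2026). Inferring comprehensive cohort causal effects in the presence of unmeasured confounding and missing outcomes. arXiv:2606.28741.

Yu, R. et al. (2024). Using a two-parameter sensitivity analysis framework to efficiently combine randomized and non-randomized studies. arXiv:2412.03731.

# Appendix

Appendix A derives the identified sets, Appendix B proves the coverage result, and Appendix C treats identification and estimation of $\lambda$.

## A Proofs for the Identified Sets

Under (A1–A4),
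$$\mathbb E[Y(t)\mid X,G=*]=\mu_{t,1}(X),\qquad \mathbb E[Y(t)\mid X,G=t]=\mu_{t,0}(X).$$
Any integrable functions $c_0,c_1$ can be realized by redefining $Y(t)=\mu_{t,1}(X)+c_t(X)$ on $\{G=1-t\}$. This affects neither the observed law nor (A1–A4).

### A.1 Proof of Theorem 1

Let $\bar u_g(X)=\mathbb E[U\mid X,G=g]-\mathbb E[U\mid X,G=*]$. By (A5), $d_t=b_t\bar u_t$ and $c_t=b_t\bar u_{1-t}$. Hence $c_1=\lambda d_0$ and $c_0=d_1/\lambda$, so $C_1=\lambda A_0$ and $C_0=A_1/\lambda$. Equation (1) now gives (2) and (3).

Conversely, fix $\lambda\ne0$ and take $b_0=1$, $b_1=\lambda$ and $a_t=\mu_{t,1}$. Set $U=0$ on $\{G=*\}$ and $U=d_t(X)/b_t$ on $\{G=t\}$. Realize $c_1=\lambda d_0$ and $c_0=d_1/\lambda$ as above. These variables are integrable by (A2). Since $U$ is a function of $(X,G)$, (A5) holds in each group, and (A3) is preserved.

Finally, consider $\lambda\mapsto k\lambda+l/\lambda$ on $\mathbb R\setminus\{0\}$. It attains $y$ exactly when $k\lambda^2-y\lambda+l$ has a nonzero real root. For $kl\ne0$, this means $y^2\ge4kl$. Parts (a) and (b) follow. ∎

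### A.2 Proof of Theorem 3

(a) Relative to the RCT, the conditional means in groups $(*,1,0)$ are $(0,d_1,c_1)$ for $Y(1)$ and $(0,c_0,d_0)$ for $Y(0)$. Under (A5′), the mean of the stochastically middle group lies between the other two, for both outcomes. Recall that $\Delta-\chi=\mathbb E[p_0c_1-p_1c_0]$.

- If group $*$ is in the middle, then $c_1\le0\le c_0$, so $\Delta\le\chi$.
- If group 1 is in the middle, then $c_1\ge d_1$ and $c_0\le0$, so $\Delta\ge\chi+|B_1|$.
- If group 0 is in the middle, then $c_1\ge0$ and $c_0\le d_0$, so $\Delta\ge\chi+|B_0|$.

For sharpness, let $U$ be the rank of the group in the relevant order. In the three cases take $(c_1,c_0)=(-s,0)$, $(d_1+s,0)$ and $(0,d_0-s)$, respectively. These satisfy (A5′) and sweep out the three half-lines as $s$ ranges over $[0,\infty)$.

(b) Put
$$\ell_1^2=(A_1+A_0)^2+(C_1-C_0)^2,\qquad \ell_2^2=(A_1-A_0)^2+(C_1+C_0)^2,$$
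with $\ell_1,\ell_2\ge0$. Then $\ell_1^2+\ell_2^2=2\|D\|_F^2$ and $\ell_1^2-\ell_2^2=4\det D$. The singular values are therefore $(\ell_1+\ell_2)/2$ and $|\ell_1-\ell_2|/2$.

With $k=(1-\rho)/(1+\rho)$, (A5″) says that $k\ell_1\le\ell_2\le\ell_1/k$. Fixing $\Delta$ fixes $\ell_1$ and leaves $\ell_2$ free in $[|A_1-A_0|,\infty)$. So $\Delta$ is compatible exactly when $\ell_1\ge k|A_1-A_0|$, which is the stated inequality. There is a gap exactly when $k|A_1-A_0|>|A_1+A_0|$, which rearranges to the last claim. ∎

## B Proof of Theorem 2

**Step 1: Asymptotic linearity.** Take any sequence of laws in $\mathcal P$, with true loading ratios $\lambda_n$. By conditions 1 and 2, the estimated $\upsilon$ in each fold differs from the true one by $o_P(1)$ in $L_2$. Its bias is $o_P(n^{-1/2})$ by (4) and the Cauchy–Schwarz inequality.

Chebyshev's inequality, applied conditionally on the other folds, gives
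$$\hat V-V=\frac1n\sum_i(\upsilon_i-V)+o_P(n^{-1/2}).$$
The same $L_2$ bound and the bounded fourth moments give $\hat\Sigma-\Sigma=o_P(1)$. By Lyapunov's theorem and condition 3, $\sqrt n\,\hat\Sigma^{-1/2}(\hat V-V)$ converges to $N(0,I_3)$.

**Step 2: Two ways to miss.** It suffices to bound noncoverage along a further subsequence of any subsequence. We may therefore assume that $\lambda_n$ has constant sign and that $\Sigma$ and $v(\lambda_n)/\|v(\lambda_n)\|$ converge. We may also assume that
$$\sqrt n\,V_j/\Sigma_{jj}^{1/2}\to\delta_j\in[-\infty,\infty],\qquad j=2,3.$$
Negating $(\lambda,V_2,V_3)$ if needed, take $\lambda_n>0$.

Let $\tau(\lambda)=\sqrt n\{\hat\xi(\lambda)-\xi\}/\hat\sigma(\lambda)$ and $\tau_j=\sqrt n\,\hat V_j/\hat\Sigma_{jj}^{1/2}$. With probability tending to one, $\hat\Sigma$ is positive definite. In that event $\tau$ is continuous on $(0,\infty)$, with limits $\tau_3$ at zero and $\tau_2$ at infinity.

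If $\xi\notin\mathcal C_n$, then $|\tau|>z_*$ on this half-line, so $\tau$ has constant sign. Noncoverage therefore implies one of the events
$$E_+=\{\tau(\lambda_n),\tau_2,\tau_3\ge z_*\},\qquad E_-=\{\tau(\lambda_n),\tau_2,\tau_3\le-z_*\}.$$
Since $\tau(\lambda_n)$ is asymptotically standard normal, each has probability at most $\alpha_*+o(1)$.

**Step 3: One event is much less likely.** If some $\delta_j$ is infinite, one of the two probabilities tends to zero. Otherwise $V_2,V_3\to0$. The second coordinate of $\upsilon$ vanishes unless $T=0$, and the third vanishes unless $T=1$. Hence $\Sigma_{23}=-V_2V_3\to0$, and $\tau_2,\tau_3$ converge to independent $N(\delta_j,1)$ variables.

If $\delta_2+\delta_3\ge0$, log-concavity of $\Phi$ gives
$$\limsup P(E_-)\le\Phi(-z_*-\delta_2)\,\Phi(-z_*-\delta_3)\le\Phi(-z_*)^2=\alpha_*^2 .$$
If $\delta_2+\delta_3<0$, the same bound holds for $E_+$. Noncoverage is thus at most $\alpha_*+\alpha_*^2+o(1)=\alpha+o(1)$.

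**Step 4: Endpoints.** Fix a law with $\xi$ at an endpoint. By symmetry take $V_2,V_3>0$ and $\xi=\min_{\lambda>0}\xi(\lambda)$, attained only at $\lambda_0=\sqrt{V_3/V_2}$.

Both confidence limits differ from $\xi(\lambda)$ by $O_P(n^{-1/2})(|\lambda|+1/|\lambda|)$, uniformly in $\lambda$. With probability tending to one, the intervals with $\lambda<0$ therefore lie below $\xi$, and those with $\lambda>0$ form a half-line. The minimizer over $\lambda>0$ of the lower limit converges to $\lambda_0$.

Near $\lambda_0$, the difference between the lower limit and $\xi(\lambda)$ has Lipschitz constant $O_P(n^{-1/2})$. Since $\xi(\lambda)\ge\xi(\lambda_0)$, the half-line starts at
$$\hat\xi(\lambda_0)-z_*\hat\sigma(\lambda_0)/\sqrt n+o_P(n^{-1/2}).$$
Coverage tends to $\Phi(z_*)=1-\alpha_*$. ∎

## C Proofs for Point Identification

### C.1 Two lemmas

Write $\nabla_sf(z)=f(z+s)-f(z)$. Let $Q$ be a distribution with an everywhere finite moment generating function $L$, and let $K=\log L$ on $\mathbb R$. Then $L$ is entire. Let $Z(z)\ge0$ be the order of its zero at $z\in\mathbb C$, which is the residue of $K'=L'/L$ there.

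**Lemma 6.** *Suppose that, for nonzero reals $s_1,\dots,s_4,q$ with $|q|\ne1$,*
$$(\nabla_{s_1}\nabla_{s_2}K)(z)=(\nabla_{s_3}\nabla_{s_4}K)(qz)\qquad\text{for all } z\in\mathbb R. \tag{7}$$
*Then $Q$ is Gaussian (possibly degenerate) or exceptional.*

**Proof.** Exchanging the two sides if needed, take $|q|<1$. Assume $Q$ is not exceptional, and put $\ell=\sum_j|s_j|$. The derivative of (7) is an identity between meromorphic functions, so it holds on $\mathbb C$. Taking residues gives
$$(\nabla_{s_1}\nabla_{s_2}Z)(z)=(\nabla_{s_3}\nabla_{s_4}Z)(qz),\qquad z\in\mathbb C. \tag{8}$$

**Step 1: A zero with imaginary part $y$ forces one with imaginary part $qy$.** Let $Z(z_0)>0$ and $\operatorname{Im}z_0=y$. Suppose $\nabla_{s_1}\nabla_{s_2}Z$ vanishes on the horizontal line through $z_0$. Telescoping gives, for all integers $k,l$,
$$Z(z_0+ks_1+ls_2)+Z(z_0)=Z(z_0+ks_1)+Z(z_0+ls_2).$$
Because $Q$ is not exceptional, we can choose $k$ and $l$ to make the right side zero. The left side is positive, a contradiction. Hence the left side of (8) is nonzero somewhere on this line, and the right side yields a zero with imaginary part $qy$.

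**Step 2: $L$ has no zeros.** Suppose it has a zero with imaginary part $y$. By Step 1, every line $\operatorname{Im}z=q^jy$, $j\ge0$, carries a zero. Let $z_j$ be one that minimizes $r_j=|\operatorname{Re}z_j|$. Then $r_j\to\infty$, since otherwise a subsequence would converge to a real zero of $L$.

Take $j$ with $r_j>\ell$. Among $w$, $w+s_1$, $w+s_2$ and $w+s_1+s_2$, exactly one point is rightmost and exactly one is leftmost. Choose $w$ so that $z_j$ is the rightmost if $\operatorname{Re}z_j>0$, and the leftmost otherwise. The other three points have real parts in $(-r_j,r_j)$ and so are not zeros. Thus
$$(\nabla_{s_1}\nabla_{s_2}Z)(w)=\pm Z(z_j)\ne0,\qquad|\operatorname{Re}w|\le r_j.$$
By (8), one of $qw$, $qw+s_3$, $qw+s_4$ and $qw+s_3+s_4$ is a zero. Hence $r_{j+1}\le|q|r_j+\ell$ for all large $j$, which contradicts $r_j\to\infty$.

**Step 3: $K$ has polynomial growth on $\mathbb R$.** On the real line $K''\ge0$, and
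$$(\nabla_s\nabla_{s'}K)(z)=ss'\int_0^1\!\!\int_0^1K''(z+su+s'u')\,du\,du'.$$
Let $S(r)=\int_{-r}^rK''$, which is nondecreasing. Take absolute values in (7) and integrate over $|z|\le r+\ell$ to obtain
$$|s_1s_2|\,S(r)\le|s_3s_4/q|\;S(|q|r+2\ell).$$
With $\bar q=(1+|q|)/2<1$, this gives $S(r)\le\kappa S(\bar qr)$ for a constant $\kappa$ and all large $r$. Iterating $O(\log r)$ times shows that $S$ grows at most polynomially. So does $K$, because $|K'(u)|\le|K'(0)|+S(|u|)$.

**Step 4: Conclusion.** By Step 2, $K$ extends to an entire function, and
$$\operatorname{Re}K(z)=\log|L(z)|\le K(\operatorname{Re}z).$$
By the Borel–Carathéodory inequality, an entire function whose real part is bounded above by a polynomial in $|z|$ is a polynomial. Marcinkiewicz's (1939) theorem states that a characteristic function of the form $\exp(\text{polynomial})$ has an exponent of degree at most two. So $Q$ is Gaussian. ∎

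**Lemma 7.** *(a) If $Q$ is the convolution of a law bounded on one side and an infinitely divisible law, either possibly degenerate, then $Q$ is not exceptional.*

*(b) If $Q$ is a nondegenerate bounded law, possibly convolved with a Gaussian, then $L$ has a zero and has finitely many zeros on each horizontal line.*

**Proof.** The moment generating function of an infinitely divisible factor is the $k$th power of an entire function for every $k$. It therefore has no zeros, and we may discard this factor.

Suppose the remaining law has a finite upper endpoint $u_+$. As $s\to\infty$, its tilt by $e^{su}$ converges weakly to the point mass at $u_+$. Hence
$$L(s+iy)/L(s)\to e^{iyu_+}\ne0.$$
On each horizontal line, the zeros are thus bounded on the right. A finite lower endpoint similarly bounds them on the left. This proves (a) and the finiteness in (b).

A bounded law has $L$ of exponential type. If $L$ had no zeros, Hadamard's factorization would give $L(z)=e^{cz}$, and the law would be degenerate. ∎

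### C.2 Proof of Theorem 4

(a) Consider a competing law satisfying (A1–A7), with parameters marked by tildes. Choose $x$ in the stated set at which both laws satisfy the assumptions and have the same conditional observed law. Rescale the factors so that $b_0=\tilde b_0=1$.

By (A7) and Bayes' rule, $U$ has law $e^{\theta_tu}Q_x(du)/L(\theta_t)$ in group $t$. Let $\varphi_{t,r}$ be the characteristic function of $Y$ given $X=x$, $T=t$, $R=r$ and $M=1$. By (A1–A4) and (A6), for real $u$ near zero,
$$\frac{\varphi_{t,0}(u)}{\varphi_{t,1}(u)}=\frac{L(\theta_t+ib_tu)}{L(\theta_t)\,L(ib_tu)}.$$
By meromorphic continuation, both laws have the same functions $H_t$ in (5). Since $H_t'(0)=d_t(x)\ne0$, the numbers $\theta_t$ and $\tilde\theta_t$ are all nonzero.

Equation (6) holds because both sides equal $\nabla_{\theta_0}\nabla_{\theta_1}K(z)$. For the same reason it holds with $(\tilde\lambda,\tilde\theta_0,\tilde\theta_1)$. Substitute the true representation (5) into this second identity. With $q=\lambda/\tilde\lambda$, we obtain
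$$(\nabla_{\tilde\theta_1}\nabla_{\theta_0}K)(z)=(\nabla_{q\tilde\theta_0}\nabla_{\theta_1}K)(qz). \tag{9}$$
Lemma 6 forces $|q|=1$. The remaining claims follow from (2).

(b) Absorb the conditional mean of $U$ in the RCT into $a_t$ and $\nu_t$, so that $Q_x=N(0,\eta(x))$. In group $t$, the factor is then $N(\theta_t\eta,\eta)$. Given $\tilde\lambda\ne0$, choose $\tilde b_1/\tilde b_0=\tilde\lambda$ with $0<|\tilde b_t|\le|b_t|$.

Keep the law of $(X,R,T,M)$. Draw $\tilde U$ from $N(0,\eta)$ in the RCT and from $N(\tilde\theta_t\eta,\eta)$ in group $t$, where $\tilde\theta_t=\theta_tb_t/\tilde b_t$. Given $X$, draw $\tilde\varepsilon_t$ independently of everything else, from the conditional law of $\varepsilon_t$ convolved with $N\{0,(b_t^2-\tilde b_t^2)\eta\}$.

Assumptions (A1–A7) hold. The conditional law of $Y(t)$ is unchanged in the RCT and in group $t$, so the observed law is unchanged.

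(c) Take no covariates, and let $Q(\{k\})\propto e^{-k^2/2}$ on $\mathbb Z$. Tilting $Q$ by an integer $\theta$ translates it by $\theta$. Fix $b_1=1$, $\theta_1=-1$, $\varepsilon_1=0$ and the group probabilities. With $U'$ an independent draw from $Q$, compare
$$(b_0,\theta_0,\varepsilon_0)=(1,\,1,\,U'/2)\qquad\text{and}\qquad(b_0,\theta_0,\varepsilon_0)=(1/2,\,2,\,U').$$
Both give $Y(0)$ the same law in the RCT, and both translate that law by 1 in group 0. The factor is not Gaussian and $d_0d_1=-1$, yet the loading ratios are 1 and 2. ∎

### C.3 Proof of Theorem 5

Let $\Gamma$ be the population version of $\hat\Gamma$. By Lemma 7, $Q_x$ is neither Gaussian nor exceptional, and there is a line $\operatorname{Im}z=y\ne0$ on which $Z$ is nonzero with finite support. Distinct real translates of $Z$ are linearly independent on this line, as one sees from the rightmost point of their supports.

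**Step 1: Uniqueness.** Suppose $\Gamma(\cdot\,;\tilde\beta)=0$ on $[-1,1]$. By analyticity, (9) holds on $\mathbb R$. Since $q>0$, Lemma 6 gives $q=1$. Differentiating, taking residues and using linear independence yields the equality of multisets
$$\{\tilde\theta_1+\theta_0,\ \tilde\theta_0,\ \theta_1\}=\{\tilde\theta_0+\theta_1,\ \tilde\theta_1,\ \theta_0\}.$$
As $\theta_1\ne\theta_0$ and $\tilde\theta_0\ne0$, we must have $\theta_1=\tilde\theta_1$. In the same way, $\theta_0=\tilde\theta_0$.

**Step 2: Full rank.** At the true value, the derivatives of $\Gamma$ with respect to $\lambda$, $\theta_0$ and $\theta_1$ are
$$\dot\Gamma(z)=\begin{pmatrix}\lambda^{-1}\{(z+\theta_0)\nabla_{\theta_1}K'(z+\theta_0)-z\nabla_{\theta_1}K'(z)\}\\ -\nabla_{\theta_1}K'(z+\theta_0)\\ \nabla_{\theta_0}K'(z+\theta_1)\end{pmatrix}.$$
A real linear combination that vanishes on $[-1,1]$ vanishes as a meromorphic function. On the chosen line, the last two entries have real residues. The residues of the first have imaginary parts $\lambda^{-1}y\,\nabla_{\theta_0}\nabla_{\theta_1}Z(z)$, which are not all zero. So the first coefficient vanishes.

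The other two coefficients then vanish because the translates of $Z$ by $\theta_0$, $\theta_1$ and $\theta_0+\theta_1$ are linearly independent. Thus $J=\int_{-1}^1\dot\Gamma\dot\Gamma^\top dz$ is positive definite.

**Step 3: Expansion.** For $z$ in a compact set, $e^{zY}$ and $Ye^{zY}$ are Lipschitz in $z$, with Lipschitz constants that are square integrable given $X=x$. They therefore form Donsker classes within each cell. By the delta method, uniformly on compact sets, $\hat H_t$ is asymptotically linear and $\hat H_t'$ is consistent.

Step 1 and compactness now give consistency of $\hat\beta$. Expanding the first-order condition and using Step 2 gives
$$\hat\beta-\beta=-J^{-1}\int_{-1}^1\dot\Gamma(z)\,\hat\Gamma(z;\beta)\,dz+o_P(n^{-1/2}).$$
By (6), $\hat\Gamma(z;\beta)$ is linear in $(\hat H_0-H_0,\hat H_1-H_1)$, so $\hat\beta$ is asymptotically linear. Finally,
$$\hat\xi(\hat\lambda)-\xi=v(\lambda)^\top(\hat V-V)+(V_2-V_3/\lambda^2)(\hat\lambda-\lambda)+o_P(n^{-1/2}),$$
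and Step 1 of Appendix B completes the proof. ∎
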